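# The exact global delay margin of the fair dual congestion control algorithm with mixed α-fair users

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fair dual model of one link shared by finitely many classes of α-fair users with a common delay $\tau$. Its equilibrium is locally stable below the Hopf value $\tau_0$, and for one class it is globally stable there. We prove that the global delay margin valid for all mixtures of classes is exactly $2\tau_0/(e\pi)\approx0.234\,\tau_0$. Above this margin, transferring an arbitrarily small share of the traffic to $N$ suitable new classes creates at least $N$ exponentially stable periodic orbits. When the fairness parameters differ by a factor of at most $R$, we find the margin asymptotically as $R\to\infty$, with an error $o(\tau_0/\ln^3R)$. Finally, we determine the ratio of fairness parameters beyond which the Hopf bifurcation can be subcritical.

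## 1. Introduction

In the optimization approach to congestion control [1], a dual algorithm lets each link adjust a price, and the users choose their rates from that price. The standard users are the α-fair ones [2], whose demand at price $p$ is $(w/p)^{1/\alpha}$. Raina [3] analyzed the local bifurcations of the fair dual algorithm. Ding, Zhu, Luo and Liu [4] treated one link with a general demand and took the delay $\tau$ as the parameter. They showed that the equilibrium is locally stable below an explicit value $\tau_0$, where a Hopf bifurcation occurs. We ask how much of the interval $\tau<\tau_0$ is stable against large disturbances.

If all users have the same $\alpha$, the model is Wright's equation, and the whole interval is stable. This is Wright's conjecture, whose proof was completed by van den Berg and Jaquette [5]. Jaquette [6] proved that the slowly oscillating periodic orbit above $\tau_0$ is unique. For decreasing feedback that is bounded below and has negative Schwarzian derivative, Liz et al. [7] obtained global stability up to $3\tau_0/\pi$, and Díaz et al. [8] reached $37\tau_0/(12\pi)$. A mixture of different values of $\alpha$ need not satisfy the Schwarzian condition.

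In the other direction, Cao [9], Vas [10], and Kennedy and Stumpf [11] constructed negative feedback equations with many periodic orbits, by shaping the feedback separately on different intervals. A mixture of α-fair users does not allow this. Its feedback is a positive combination of exponentials, so it is analytic and all its derivatives are positive.

We show that for such mixtures, at one link with a common delay, the global margin is exactly $2\tau_0/(e\pi)$. In normalized units this is the classical oscillation threshold $1/e$ [12], so its sufficiency is the expected half of the result. The main point is that it cannot be improved. Above it, every mixture is arbitrarily close, near the equilibrium, to one with any prescribed number of stable periodic orbits or more. We also give matching upper and lower bounds for the margin as the ratio of the fairness parameters grows. The correction to $1/e$ has the inverse squared logarithmic form that Brunet and Derrida [13] found for fronts with a cutoff.

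Our comparison argument is a form of the sliding method [14], related to the phase plane comparison of Kaplan and Yorke [15]. The idea that a flat part of the feedback makes a return map contract is taken from Walther [16]. Standard facts on delay equations are used as in [17].

Section 2 gives the global stability criterion, and Section 3 constructs the periodic orbits. Section 4 shows that the two bounds match. Section 5 treats the direction of the Hopf bifurcation, and Section 6 concludes.

## 2. Global stability analysis

The model of [3, 4] is

$$\dot p(t)=kp(t)\big(f(p(t-\tau))-c\big),\tag{1}$$

where $p$ is the price, $k>0$ is the gain and $c>0$ is the capacity. Initial functions are positive and continuous. Throughout, $f$ is a *mixed demand*:

$$f(p)=\sum_{i=1}^n(w_i/p)^{1/\alpha_i},\qquad w_i,\alpha_i>0.\tag{2}$$

Its *spread* is $R=\max\alpha_i/\min\alpha_i$. The equilibrium $p^*$ solves $f(p^*)=c$. By [4, Theorem 1] it is locally asymptotically stable for $\tau<\tau_0=\pi/(2kp^*|f'(p^*)|)$.

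Put $\bar\alpha=\max\alpha_i$ and $u(t)=\bar\alpha^{-1}\ln(p^*/p(\tau t))$. Then (1) becomes

$$\dot u(t)=-g(u(t-1)),\qquad g(u)=\sum_i\gamma_i(e^{\beta_iu}-1),\tag{3}$$

where $\beta_i=\bar\alpha/\alpha_i\in[1,R]$ and $\gamma_i=k\tau(w_i/p^*)^{1/\alpha_i}/\bar\alpha$. Every such $g$ with $\gamma_i>0$ and $\min\beta_i=1$ arises in this way. We write

$$a=g'(0)=\frac{\pi\tau}{2\tau_0},\qquad\gamma=\sum_i\gamma_i\le a,\qquad h=g+\gamma .$$

Thus $\gamma_i/\gamma$ is the equilibrium traffic share of class $i$, and $h(u)/\gamma=f(p)/c$ is the load. Comparing term by term, we have

$$\begin{aligned}&0<h\le g'\le Rh,\qquad 0<g''\le Rg',\\&au\le a(e^u-1)\le g(u),\quad h(u)\le\gamma e^u,\quad g'(u)\le ae^u&&(u\le0),\\&g(u)\le aue^{Ru}&&(u\ge0).\end{aligned}\tag{4}$$

**Extreme values.** Every solution satisfies $\dot u<\gamma$. Hence, for $t\ge1$, the inequality $u(t)>\gamma$ implies $u(t-1)>0$ and $\dot u(t)<0$. So $u$ has an upper bound $K>0$. In the same way $u(t)<-g(K)$ implies $\dot u(t)>0$, and $u$ is bounded.

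Let $S=\limsup u$ and $D=-\liminf u$. By the Arzelà–Ascoli theorem, suitable translates of $u$ converge to solutions $u_\pm:\mathbb R\to[-D,S]$ with $u_+(1)=S$ and $u_-(1)=-D$. Since $\dot u_\pm(1)=0$, we have $u_\pm(0)=0$. Integrating over $[0,1]$ gives

$$0\le S\le-g(-D),\qquad0\le D\le g(S).\tag{5}$$

If $u$ does not tend to zero, both $S$ and $D$ are therefore positive.

**A comparison principle.** Let $u$ solve (3) on $(-\infty,1]$ with $u(0)=0$. Let $v$ be continuous and strictly increasing on $(-\infty,1]$, with $v(-\infty)=-\infty$ and $v(0)=0$. Assume that

- (i) whenever $r<1$ and $v(r)$ is a value of $u$, the derivative $\dot v(r)$ exists and $\dot v(r)\ge-g(v(r-1))$;
- (ii) $u(t)>v(t)$ for all sufficiently negative $t$.

We claim that

$$u(1)<v(1).\tag{6}$$

Suppose not, and define $\theta(t)=v^{-1}(\min\{u(t),v(1)\})$. The function $\theta(t)-t$ is positive near $-\infty$ and vanishes at $0$ and $1$. Let $s$ be the smallest point where it attains its minimum on $(-\infty,1]$. Then $s<1$ and $r:=\theta(s)\le s$.

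Near $s$ we have $u(t)\ge v(r+t-s)$, with equality at $s$. Hence $\dot u(s)=\dot v(r)$. The choice of $s$ also gives $\theta(s-1)>r-1$, so $u(s-1)>v(r-1)$. Therefore

$$\dot u(s)=-g(u(s-1))<-g(v(r-1))\le\dot v(r).$$

This contradiction proves (6).

**The recovery solution.** We next construct the solution along which the price comes down from infinity. Consider the map

$$W\mapsto\int_{-\infty}^{t-1}h(\gamma s-W(s))\,ds$$

on bounded, continuous, nonnegative functions on $(-\infty,0]$. Its Lipschitz constant is at most

$$\int_{-\infty}^{-1}g'(\gamma s)\,ds=h(-\gamma)/\gamma\le e^{-\gamma}<1.$$

Its fixed point gives a solution $V(t)=\gamma t-W(t)$ of (3) with $W(-\infty)=0$, which we continue to $\mathbb R$ by steps. If $g$ is multiplied by a positive parameter, then $V$ depends continuously on that parameter, uniformly on compact time intervals. This follows from the uniform contraction principle and dominated convergence.

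Suppose that $a>1/e$. Then $V$ has a zero. Otherwise $V$ would increase to $0$, and $y=-V>0$ would eventually satisfy $\dot y(t)+a'y(t-1)\le0$ for some $a'>1/e$. This inequality has no eventually positive solution [12, Chapter 2].

Translate time so that the first zero of $V$ is $0$. By (3), $\dot V>0$ on $(-\infty,1)$, $\dot V(1)=0$, and $V$ is concave on $(-\infty,2]$. We call

$$M(g)=V(1)\in(0,\gamma)$$

the *overshoot*. Since the first zero is simple, $M(\lambda g)$ is continuous in $\lambda$ at $\lambda=1$.

Apply (6) with $v=V$ to a periodic solution, translated so that its maximum is at time $1$. This gives

$$\max u<M(g)\quad\text{for every periodic solution }u\text{ of (3)}.\tag{7}$$

Moreover,

$$M(g)<M(\tilde g)\quad\text{if }\ \tilde g(u)=g(u)+\varepsilon(e^{\beta u}-1),\quad\varepsilon>0,\ \beta\ge1.\tag{8}$$

To see this, let $u$ and $v$ be the recovery solutions of $g$ and $\tilde g$. Condition (i) holds because $\tilde g\le g$ on $(-\infty,0]$. Condition (ii) holds because their slopes at $-\infty$ are $\gamma$ and $\gamma+\varepsilon$.

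We write $\mu(a)$ for the overshoot of Wright's nonlinearity $a(e^u-1)$.

**The characteristic roots.** Let $\Delta_a(\lambda)=\lambda+ae^{-\lambda}$ and $1/e\le a\le1/2$. A root with $\operatorname{Re}\lambda\ge-3/2$ satisfies $|\lambda|\le ae^{3/2}<\pi$. A real root exists only for $a=1/e$, and it is the double root $-1$. Nonreal roots are simple, and $-\sigma\pm i\omega$ with $0<\omega<\pi$ are roots exactly when

$$\sigma=\omega\cot\omega,\qquad a=\frac{\omega}{\sin\omega}\,e^{-\omega\cot\omega}.\tag{9}$$

The last expression increases strictly from $1/e$ and exceeds $1/2$ at $\omega=\pi/4$. So for $1/e<a\le1/2$ there is exactly one pair of roots in this half-plane, with $\omega=\omega(a)<\pi/4$ and $0<\sigma<1$.

**The criterion.** Fix $a_0\in(1/e,1/2]$, with its $\omega$ and $\sigma$. Suppose that $a\le a_0$ and that some solution of (3) does not tend to zero. We apply (6) twice to $u_+$. Condition (ii) is automatic because $u_+$ is bounded.

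First take for $v$ the recovery solution of $a_0(e^u-1)$. By (4), condition (i) holds, and so $S<\mu(a_0)$.

Next take $v(t)=Ce^{-\sigma t}\sin\omega t$ on $[1-\pi/\omega,1]$, extended to the left with slope $1$. Choose $C>0$ so that $v(2-\pi/\omega)=-D$. This $v$ is strictly increasing, and it satisfies $\dot v(r)=-a_0v(r-1)$ wherever $v(r)\ge-D$. So (i) again follows from (4). Using (5) and (4), we obtain

$$S<v(1)=\frac{e^\sigma}{2\cos\omega}\,De^{-\pi\cot\omega}<2De^{-\pi\cot\omega}\le Se^{RS-\pi\cot\omega}.$$

Hence $R\mu(a_0)>RS>\pi\cot\omega$. As $a_0\downarrow1/e$, the right side tends to infinity while $\mu(a_0)<1/2$. This excludes $a\le1/e$. We have proved the following.

**Theorem 1.** *Let $f$ be a mixed demand of spread at most $R$. The equilibrium of (1) is globally asymptotically stable in each of the following cases:*

1. *$a\le1/e$, that is, $\tau\le2\tau_0/(e\pi)$;*
2. *$a\le a_0$ for some $a_0\in(1/e,1/2]$ with $R\,\mu(a_0)\le\pi\cot\omega(a_0)$.*

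## 3. Large periodic solutions and their stability

A class with very small $\alpha$ may send almost nothing at equilibrium and still react violently to a small overshoot. The resulting burst drives the price very high. The price then returns along the recovery solution and overshoots again. We now show that this produces a stable periodic orbit.

A periodic orbit is *exponentially stable* if its Floquet multiplier $1$ is simple and all other multipliers lie inside the unit circle. Such orbits persist under $C^1$-small changes of $g$ near their range [17, Chapter 10]. The *utilization* of an orbit is the time average of $\min\{1,f(p)/c\}$.

Consider a sequence of equations (3) with $a>1/e$, $a$ bounded, $\gamma$ bounded away from zero, and $R\to\infty$. We omit the index and write $M=M(g)$. Put

$$L=\frac{h(M)}{2(1+RM)},\qquad\ell=\ln\frac RM,\qquad\text{and assume that}\quad\frac L\ell\to\infty.\tag{10}$$

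We shall show that, far enough along the sequence, there is an exponentially stable periodic orbit with minimum at most $-L$ and utilization $O(\ell/L)$. Since $M<a$, we have $\ell\to\infty$, $\ln R\le\ell+O(1)$ and $\ln(1/M)\le\ell$.

**Estimates along the recovery solution.** For $t\le0$, concavity gives

$$-\ddot V(t)=g'(V(t-1))\dot V(t-1)\ge g'(V(t-1))\dot V(t).$$

Divide by $\dot V(t)$ and integrate. Since $\dot V(-\infty)=\gamma$ and $\dot V(0)\ge M$, we get

$$I:=\int_{-\infty}^0g'(V(t))\,dt\le a+\ln(\gamma/M)=O(\ell).$$

Also $g'(M)\le Rh(M)=2LR(1+RM)$. Hence

$$\Lambda:=e^{eI}(1+eg'(M))^2\quad\text{satisfies}\quad\ln(R\Lambda)=o(L).$$

On $[0,1]$, concavity gives $V(t)\ge tM$, and (4) gives $h(tM)\ge h(M)e^{-RM(1-t)}$. Since $(1-e^{-x})/x\ge1/(1+x)$ for $x>0$,

$$V(2)=M+\gamma-\int_0^1h(V(t))\,dt\le2\gamma-2L.\tag{11}$$

Define $t_0<0$ by $V(t_0)=-L$. As usual, $z_t(s)=z(t+s)$ for $s\in[-1,0]$, and $\|\cdot\|$ is the maximum norm. Suppose that $\dot z(t)=-q(t-1)z(t-1)$ on $[t_0,t']$, where $t'\le3$ and $0\le q\le eg'(V)$ on $[t_0-1,t'-1]$. Then

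$$|z|\le\Lambda\|z_{t_0}\|\quad\text{on }[t_0-1,t'].\tag{12}$$

Indeed, Gronwall's inequality gives the factor $e^{eI}$ up to time $1$. Each of the next two unit steps contributes a factor of at most $1+eg'(M)$, because $V\le M$ on $[0,2]$.

**The return map.** Define the closed convex set

$$\mathcal B=\{\phi\in C[-1,0]:\ \phi(0)=-L,\ \ |\phi(s)+L-\gamma s|\le\gamma e^{-L}\text{ for all }s\}.$$

If a solution satisfies $u\le-L$ on $[t-2,t]$ and $u(t)=-L$, then $0<\gamma-\dot u\le\gamma e^{-L}$ on $[t-1,t]$. Therefore $u_t\in\mathcal B$. In particular $V_{t_0}\in\mathcal B$.

Let $u$ be the solution with $u_{t_0}=\phi\in\mathcal B$. By (4), $g'(V+1/R)\le eg'(V)$. So (12) applies to $z=u-V$ as long as $|z|\le1/R$, and it yields $|z|\le2\gamma\Lambda e^{-L}<1/R$. It follows that

$$|u-V|<1/R\quad\text{and}\quad g'(u)\le eg'(V)\qquad\text{on }[t_0-1,2].$$

By (11), $u(2)\le2\gamma+1-2L$.

Let $t_1$ be the first time after $2$ at which $u=-L$. Since $\dot u<\gamma$ and $L\to\infty$, we have $t_1>4$. Between times $3$ and $t_1$ we have $\dot u\ge\gamma(1-e^{-L})\ge\gamma/2$. Thus $t_1$ is finite, the crossing is transversal, and

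$$\int_2^{t_1}g'(u)\,dt\le ae^{-L}(1+2/\gamma)=o(1).\tag{13}$$

So $P(\phi)=u_{t_1}$ maps $\mathcal B$ into itself. It is $C^1$ near each point of $\mathcal B$, because the return is transversal and takes longer than the delay.

**Stability.** Let $z$ solve the variational equation along $u$ with $z_{t_0}=\chi$, where $\chi(0)=0$ and $\|\chi\|\le1$. Then

$$DP(\phi)\chi=z_{t_1}-\frac{z(t_1)}{\dot u(t_1)}\,\dot u_{t_1}.$$

By (12), (13) and Gronwall's inequality, $|z|\le2\Lambda$ up to time $t_1$. For $t\in[t_1-1,t_1]$ we therefore have

$$|z(t)-z(t_1)|\le2\Lambda ae^{-L},\qquad\left|\frac{\dot u(t)}{\dot u(t_1)}-1\right|\le2e^{-L}.$$

Hence $\|DP\|\le2(a+2)\Lambda e^{-L}\to0$, uniformly on $\mathcal B$. So $P$ is a contraction, and its fixed point gives a periodic orbit with minimum at most $-L$. The nontrivial multipliers are eigenvalues of $DP$, so this orbit is exponentially stable.

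Since $h\le g'$, the integrals of $\min\{1,h(u)/\gamma\}$ over $[t_0,0]$, $[0,2]$ and $[2,t_1]$ are at most $eI/\gamma$, $2$ and $o(1)$, respectively. The period $t_1-t_0$ is at least $L/\gamma$. The utilization is therefore $O(\ell/L)$, as claimed.

**Adding one orbit at a time.** Let $g$ have $a>1/e$, and suppose that finitely many exponentially stable periodic orbits of (3) are given, possibly none. By (7) there is $b\in(0,M(g))$ that exceeds all their maxima. For large $R$ put

$$g_R(u)=(1-\varepsilon)g(u)+\varepsilon\gamma(e^{Ru}-1),\qquad\varepsilon=e^{-Rb}.$$

This corresponds to the demand $(1-\varepsilon)f(p)+\varepsilon c\,(p^*/p)^{R/\bar\alpha}$, with the same $k$, $c$, $\tau$ and $p^*$.

As $R\to\infty$, the function $g_R$ and each of its derivatives converge to those of $g$, uniformly on $(-\infty,b']$ for every $b'<b$. The given orbits therefore persist, and their ranges and utilizations converge to the original ones.

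On the other hand, (8) gives

$$M(g_R)>M((1-\varepsilon)g)\longrightarrow M(g)>b.$$

For $g_R$ we thus have $\ell=\ln R+O(1)$, while

$$L\ge\frac{\gamma\,e^{R(M(g_R)-b)}}{2(1+R\gamma)}$$

grows exponentially. So (10) holds, and there is an exponentially stable orbit whose utilization tends to zero. It differs from the given orbits because its minimum tends to $-\infty$. Repeating this step $N$ times proves the following.

**Theorem 2.** *Let $f$ be a mixed demand and let $\tau>2\tau_0/(e\pi)$. Let $N,j\ge1$ be integers and let $\eta\in(0,1)$. One can multiply $f$ by a constant in $(1-\eta,1)$ and add $N$ classes, keeping $k$, $c$, $\tau$ and $p^*$ fixed, so that:*

1. *the first $j$ derivatives of the demand at $p^*$ change by less than $\eta$;*
2. *system (1) has at least $N$ exponentially stable periodic orbits, each with utilization less than $\eta$.*

*If $\tau<\tau_0$ and $\eta$ is small, these orbits coexist with a locally asymptotically stable equilibrium.*

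Starting from one class and taking $N=1$, we see that the constant $1/e$ in Theorem 1 is already optimal for two classes.

## 4. The delay margin for a given spread

Let $a_*(R)$ be the supremum of the numbers $a_0$ such that (1) is globally asymptotically stable for every mixed demand of spread at most $R$ whenever $a\le a_0$. The corresponding delay margin is $2a_*(R)\tau_0/\pi$. To find it for large $R$, we need the overshoot $\mu(a)$ as $a\downarrow1/e$.

By (9), $ea=1+\omega^2/2+O(\omega^4)$. Hence

$$T(a):=\frac{\pi}{\sqrt{2(ea-1)}}=\pi\cot\omega+o(1).\tag{14}$$

Let $-y_a$ be the recovery solution of Wright's equation in its original normalization, so that $y_a(t)+at\to0$ as $t\to-\infty$. Then $y_a(t)\ge-at$ and

$$\dot y_a(t)=-ay_a(t-1)+aQ(y_a(t-1)),\qquad Q(y)=e^{-y}-1+y\ge0.$$

As $a\downarrow1/e$, the solution $y_a$ tends to $y_*:=y_{1/e}$ locally uniformly.

**The critical solution.** The function $z(t)=e^ty_*(t)$ satisfies $\dot z(t)=z(t)-z(t-1)+e^{t-1}Q(y_*(t-1))$. Integrating from $-\infty$, we get

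$$z(t)-\int_{t-1}^tz(s)\,ds=\int_{-\infty}^{t-1}e^sQ(y_*(s))\,ds>0.\tag{15}$$

At a first zero of $z$ the left side would be negative. So $y_*$ is positive and decreasing, and the equation forces its limit to be $0$.

**A uniform expansion.** All constants below are independent of $a\ge1/e$ near $1/e$. Let $X_a$ be the fundamental solution of $\dot x(t)=-ax(t-1)$. Its Laplace transform is $1/\Delta_a$. Let $\Gamma$ be the circle $|\lambda+1|=1/20$. Shifting the inversion contour to $\operatorname{Re}\lambda=-3/2$ gives

$$X_a(t)=\frac1{2\pi i}\oint_\Gamma\frac{e^{\lambda t}}{\Delta_a(\lambda)}\,d\lambda+O(e^{-3t/2}),\qquad t\ge0.\tag{16}$$

The error is uniform because $1/\Delta_a(\lambda)-1/\lambda=O(|\lambda|^{-2})$ uniformly on that line, and the term $1/\lambda$ contributes nothing for $t>0$.

In particular $|X_a(t)|\le Ce^{-0.95t}$. Since $Q(y)=O(y^2)$, variation of constants and Gronwall's inequality give a ball around $0$, independent of $a$, from which solutions decay uniformly at the rate $e^{-0.9t}$. For $a$ near $1/e$, the solution $y_a$ lies in this ball at a fixed time, because $y_*(t)\to0$. Hence $|y_a(t)|\le Ce^{-0.9t}$ for $t\ge-1$.

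Put $F_a(s)=aQ(y_a(s-1))-ay_a(s-1)\mathbf 1_{\{s<1\}}$. Then $|F_a(s)|\le Ce^{-1.8s}$ for $s\ge0$, and

$$y_a(t)=X_a(t)y_a(0)+\int_0^tX_a(t-s)F_a(s)\,ds.$$

Insert (16) and extend the integral in the contour term to $s=\infty$, at a cost of $O(e^{-1.8t})$. We obtain $y_a(t)=Y_a(t)+O(e^{-3t/2})$ for $t\ge0$, where

$$Y_a(t)=\frac1{2\pi i}\oint_\Gamma\frac{e^{\lambda t}}{\Delta_a(\lambda)}\Big(y_a(0)+\int_0^\infty e^{-\lambda s}F_a(s)\,ds\Big)d\lambda .$$

Evaluating the residues gives

$$\begin{aligned}y_a(t)&=e^{-\sigma t}\Big(A_a\frac{\sin\omega t}\omega+B_a\cos\omega t\Big)+O(e^{-3t/2}),\\y_*(t)&=e^{-t}(At+B)+O(e^{-3t/2}).\end{aligned}\tag{17}$$

Here $B_a=Y_a(0)$ and $A_a=\dot Y_a(0)+\sigma Y_a(0)$. By dominated convergence, $A_a\to A$ and $B_a\to B$. Letting $t\to\infty$ in (15) shows that

$$A=2\int_{-\infty}^\infty e^sQ(y_*(s))\,ds>0.$$

**The first zero.** On $[t_2,\pi/\omega-t_2]$ we have $\sin(\omega t)/\omega\ge2t_2/\pi$. Fix a large $t_2>|B|/A$. By (17), $y_a>0$ on this interval for all $a$ near $1/e$. We also have $y_a>0$ on $(-\infty,t_2]$, because $y_a(t)\ge-at$ and $y_a\to y_*>0$ on $[0,t_2]$. Finally, since $\sigma\pi/\omega=\pi\cot\omega$,

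$$e^{\pi\cot\omega}\,y_a(\pi/\omega+s)\longrightarrow-e^{-s}(As+B)$$

locally uniformly in $s$. So the first zero of $y_a$ is $\pi/\omega-B/A+o(1)$. Evaluating one time unit later and using (14), we find

$$\mu(a)\sim\kappa e^{-T(a)},\qquad\kappa=Ae^{B/A-1}>0.\tag{18}$$

**Matching the bounds.** Fix $\xi\ne0$. For large $R$ define $a$ by

$$T=T(a)=\ln R-\ln\ln R+\ln\kappa+\xi.$$

By (14) and (18), $R\mu(a)\sim e^{-\xi}\ln R$ and $\pi\cot\omega\sim\ln R$. If $\xi>0$, Theorem 1 gives $a_*(R)\ge a$ for large $R$.

If $\xi<0$, take the two classes

$$g(u)=(a-T^{-4})(e^u-1)+\frac{T^{-4}}R\,(e^{Ru}-1),$$

so that $g'(0)=a$. Since $ea-1=\pi^2/(2T^2)$, we have $a-T^{-4}>1/e$ and $T(a-T^{-4})=T+O(1/T)$. By (8) and (18), there is $\rho>0$ such that, for large $R$,

$$RM(g)>R\mu(a-T^{-4})\ge(1+\rho)\ln R.$$

The function $e^x/(1+x)$ is increasing for $x>0$. The quantities in (10) therefore satisfy

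$$L\ge\frac{R^\rho}{2T^4\big(1+(1+\rho)\ln R\big)},\qquad\ell\le2\ln R.$$

Also $\gamma>1/e$. Section 3 now gives an exponentially stable periodic orbit, so $a_*(R)\le a$ for large $R$. Since $|\xi|$ is arbitrarily small, we have the following.

**Theorem 3.** *Let $\kappa$ be the absolute constant defined by (17) and (18). As $R\to\infty$,*

$$a_*(R)=\frac1e\left(1+\frac{\pi^2}{2\big(\ln R-\ln\ln R+\ln\kappa+o(1)\big)^2}\right).$$

*The upper bound is realized by systems with two classes and an exponentially stable periodic orbit.*

## 5. Direction of the Hopf bifurcation and an example

Global stability can fail below $\tau_0$ even for a modest spread. We use the following criterion, which goes back to Stech [18] and is stated in this form by Balázs and Röst [19, Corollary 2.2]. Let $G(u)=u+c_2u^2+c_3u^3+\cdots$. The Hopf bifurcation of $\dot u(t)=-aG(u(t-1))$ at $a=\pi/2$ is supercritical if $c_3<\frac{22\pi-8}{15\pi}c_2^2$, and subcritical if the opposite strict inequality holds.

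For (3), put $m_j=\sum_i(\gamma_i\beta_i/a)\beta_i^j$. These are the moments of a probability distribution on $[1,R]$, and they do not depend on $\tau$. We have $c_2=m_1/2$ and $c_3=m_2/6$. The criterion therefore compares $m_2/m_1^2$ with

$$q_0=\frac{11\pi-4}{5\pi}\approx1.945.$$

Averaging $(\beta_i-1)(R-\beta_i)\ge0$ gives Kantorovich's inequality

$$m_2\le(1+R)m_1-R\le\frac{(1+R)^2}{4R}\,m_1^2.\tag{19}$$

Equality holds for two classes with $\beta_1=1$, $\beta_2=R$ and $\gamma_2/\gamma=1/(1+R^2)$. Solving $(1+R)^2=4Rq_0$, we obtain the following.

**Theorem 4.** *Let $R_H=2q_0-1+2\sqrt{q_0^2-q_0}\approx5.60$.*

1. *The Hopf bifurcation at $\tau_0$ is supercritical for every mixed demand of spread less than $R_H$.*
2. *For each $R>R_H$, it is subcritical for a demand with two classes and spread $R$. In particular, $a_*(R)<\pi/2$.*

As an example, take $k=0.01$, $c=50$ and $p^*=0.02$, as in [4]. Transfer $1/37$ of the proportionally fair traffic to users with $\alpha=1/6$:

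$$f(p)=\frac{50}{37}\Big(36\,\frac{p^*}p+\Big(\frac{p^*}p\Big)^6\Big).$$

Then $\tau_0=37\pi/42$ and $m_2/m_1^2=49/24>q_0$. The bifurcation is subcritical, and the bifurcating orbits are unstable. The coefficient $\eta_2$ in formula (33) of [4] has the sign of $f'(p^*)f''(p^*)<0$, and so predicts stable orbits. That formula does not involve $f'''(p^*)$, and the example shows that Theorem 2 of [4] does not hold for general demands.

## 6. Conclusions

For one link with a common delay, the local margin $\tau_0$ is a global margin when all users have the same fairness parameter. Over all mixtures of α-fair users, the global margin is exactly $2\tau_0/(e\pi)$. Beyond it, Theorem 2 shows that no open condition on finitely many derivatives of a mixed demand at $p^*$ can guarantee global stability, or bound the number of stable oscillations. Theorem 3 shows how much is regained by limiting the spread, when that limit is large.

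We have not determined $a_*(R)$ for moderate $R$. The argument of (19) gives $g'g'''/(g'')^2\le(1+R)^2/(4R)$ at every point, so the Schwarzian derivative is negative for $R<2+\sqrt3$. In that range [8] gives $a_*(R)\ge37/24$. It would be interesting to know whether $a_*(R)=\pi/2$ up to $R_H$.
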